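# Pointwise Optimal Iterative Refinement Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiplicative and additive iterative refinement methods for piecewise linear approximations of Poisson's equation on composite meshes. These methods are known to converge in the energy norm at a rate independent of the mesh sizes and the number of levels. We show that any such rate carries over, with an arbitrarily small loss, to the maximum norm and to a Hölder norm. The additive methods are used with Chebyshev acceleration.

We assume quasi-uniform meshes on each level, geometrically decreasing mesh sizes, uniformly Lipschitz regions and a source in $L^p$, $p>n/2$. In the plane, nothing more is needed. In higher dimensions, consecutive interfaces must be a sufficiently large, fixed number of mesh widths apart, and one of the two additive methods also requires bounded refinement ratios. For the multiplicative method, we obtain the same rate for the maximum norm of the gradient. Here we assume bounded ratios, similarly separated region boundaries, and a solution in $C^{1,\gamma}$ with $\gamma<1$ large enough. No discrete maximum principle is used.

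**1. Introduction.** A composite mesh is obtained from a coarse mesh by refining it in a subregion, then in a part of that subregion, and so on through $k$ levels, with mesh sizes $h_1,\dots,h_k$. Iterative refinement methods solve the resulting finite element problem by means of solvers for the individual levels. In this paper, we ask how many iterations are needed to make the error small at every point.

The multiplicative method, FAC, is due to McCormick [15]. Two-level results were obtained by Bramble, Ewing, Pasciak and Schatz [2] and by Mandel and McCormick [14]. Widlund [22], reporting on joint work with Dryja, proved that FAC and an overlapping additive method are optimal for any number of levels. Dryja and Widlund [8] then did the same for the additive method AFAC, and Lee, McCormick, Philip and Quinlan [13] treated a variant with inexact solvers.

These theorems concern the energy norm, which says little about the small regions for whose sake the mesh was refined. Passing to the maximum norm by an inverse inequality costs a factor $h_k^{1-n/2}$ in $n\ge3$ dimensions and $|\log h_k|^{1/2}$ in the plane. For the gradient, it costs $h_k^{-n/2}$. The resulting bounds on the number of iterations grow with $k$, at least linearly except for function values in the plane.

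We remove this growth. Under the assumptions listed in the abstract and made precise in Section 2, the iterates started from zero satisfy

$$\|u_h-u^m\|_{L^\infty}\le C\theta^m .$$

Here $\theta$ is any prescribed number between the convergence factor in energy and one, and $C$ does not depend on $k$ or the mesh sizes. The estimate comes from convergence in a family of weighted energy norms, whose unweighted member is the norm of [22]. For FAC, under the further assumptions of Theorem 2, we also bound $\|\nabla(u_h-u^m)\|_{L^\infty}$ by $C\theta^m$.

We know of no earlier pointwise bounds for these methods that are uniform in the number of levels. The closest work is on two-grid finite difference models of local defect correction, a relative of FAC; see Ferket and Reusken [9] and Anthonissen, Mattheij and ten Thije Boonkkamp [1]. For multigrid cycles with smoothing, Reusken [17] obtained maximum norm bounds with a necessary logarithmic factor, and $L^p$ and $W^{1,p}$ bounds appear in the recent preprint [4]. Pointwise and weighted stability of the finite element projection itself is studied by Demlow, Leykekhman, Schatz and Wahlbin [5] and by Diening, Rolfes and Salgado [6].

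Several of our tools are borrowed. Conjugation by weights goes back to Combes and Thomas [3], and the transfer of invertibility between norms is in the spirit of Jaffard [11]. We also use Stein's interpolation of analytic families [20], Cotlar's almost orthogonality argument [21], superapproximation [16], and Campanato's iteration, which Dolzmann [7] applied to finite elements. Our main new estimate, Lemma 6, shows that the operators coupling different levels almost commute with singular weights.

In Section 2, we describe the meshes, norms and algorithms.

In Section 3, we develop the tools and treat the multiplicative algorithm.

In Section 4, we consider the gradient of its error.

In Section 5, we treat the two additive algorithms.

**2. Composite Meshes, Norms and Algorithms.** Let $\Omega\subset\mathbb R^n$, $n\ge2$, have diameter one, and let $\Omega=\Omega_1\supset\dots\supset\Omega_k$ be polyhedral domains. Each $\Omega_i$ has a conforming simplicial triangulation $\mathcal T_i$. The closure of $\Omega_{i+1}$ is a union of elements of $\mathcal T_i$, which $\mathcal T_{i+1}$ subdivides. Let $V^{h_i}\subset H_0^1(\Omega_i)$ be the continuous, piecewise linear functions on $\mathcal T_i$, extended by zero, and let $V^h=\sum_iV^{h_i}$. We make two standing assumptions.

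(A1) The elements of $\mathcal T_i$ have diameter at most $h_i$ and contain balls of radius $ch_i$. The $h_i$ are nonincreasing, and $h_i\le Cq^{i-l}h_l$ for $l<i$, where $q<1$.

(A2) When scaled to unit diameter, the $\Omega_i$ are Lipschitz domains with uniformly bounded Lipschitz character.

These make precise the setting of [22], where the mesh of each level is described as relatively uniform. Some results also use one or both of

$$\operatorname{dist}(\Omega_{j+1},\Omega\setminus\Omega_j)\ge Nh_{j-1},\qquad 2\le j<k,\tag{1}$$

$$h_{i-1}\le\Lambda h_i,\qquad 2\le i\le k.\tag{2}$$

Condition (1) allows refinement at $\partial\Omega$ and is void for two levels.

We work in $\mathcal H=L^2(\mathbb R^n)^n$, with complex scalars. All $L^2$ norms and the induced operator norms are written $\|\cdot\|$, and $\|\cdot\|_B$ is the norm over a set $B$. Given $f\in L^2(\Omega)^n$, the solutions $u\in H_0^1(\Omega)$ and $u_h\in V^h$ satisfy

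$$(\nabla u,\nabla v)=(f,\nabla v),\qquad(\nabla u_h,\nabla v_h)=(f,\nabla v_h)$$

for all $v\in H^1_0(\Omega)$ and $v_h\in V^h$. A source in $L^p$, $p>n/2$, can be written in this form with $f\in L^s$ for some $s>n$.

Let $P_j^i$, $i\le j$, and $S_j$ be the orthogonal projections of $\mathcal H$ onto $\nabla(V^{h_i}\cap H_0^1(\Omega_j))$ and $\nabla H_0^1(\Omega_j)$. We call them *basic projections*. We put $P_j^0=0$, $\mathcal V=\nabla V^h$ and

$$Q_i=P_i^i-P_i^{i-1},\qquad \tilde Q_i=P_{i+1}^i-P_{i+1}^{i-1}\ \ (i<k),\qquad\tilde Q_k=0 .$$

These are also orthogonal projections. One FAC sweep, from coarse to fine, multiplies the error $\nabla(u_h-u^m)\in\mathcal V$ by

$$E=(I-P_k^k)\cdots(I-P_1^1).$$

The reverse sweep gives $E^*$, and a step of the symmetrized method consists of one sweep of each kind. The operators of AFAC and of the overlapping method of [22, Theorem 3] are, after regrouping,

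$$P^{(2)}=\sum_iQ_i,\qquad P^{(3)}=\sum_i(Q_i+\tilde Q_i).$$

If the sets $\Omega_{i-1}\setminus\Omega_i$ are not thin compared with the diameter of $\Omega_{i-1}$, then by [22] and [8],

$$\|Ee\|\le\theta_0\|e\|,\qquad e\in\mathcal V,\tag{3}$$

with $\theta_0<1$, and the spectra of $P^{(2)}$ and $P^{(3)}$ on $\mathcal V$ lie in an interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. These bounds do not depend on $k$ or the mesh sizes. We take them as hypotheses, so our results apply whenever such bounds are available.

Let $B_t=B(x,t)$ be the open ball about a point $x\in\mathbb R^n$, and let $|g|_\kappa=\||\xi|^\kappa\hat g\|$. For $0<\kappa<1$, $|g|_\kappa^2$ is a multiple of $\int\|g(\cdot+y)-g\|^2|y|^{-n-2\kappa}dy$. We use three known consequences of (A2):

$$|B(y,t)\setminus\Omega_j|\ge ct^n\quad\text{for }y\notin\Omega_j,\ t>0,\tag{4}$$

$$|S_jg|_{1/4}\le C|g|_{1/4},\tag{5}$$

$$\|S_jg\|_{B_t}\le C(t/R)^\mu\|g\|\quad\text{if }g=0\text{ on }B_R,\ t\le R.\tag{6}$$

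Estimate (5) is the $H^{5/4}$ regularity of the Dirichlet problem on Lipschitz domains [12], [18], combined with scaling and the boundedness of extension by zero in $H^{1/4}$. In (6), $\mu=n/2-1+\alpha_0$, where $\alpha_0\in(0,1]$ is the exponent in the boundary Hölder estimate for harmonic functions [10, Section 8.10]. It follows from that estimate, Caccioppoli's inequality and the interior gradient bound. For convex regions, $\alpha_0=1$.

Our weighted norms are

$$\|g\|_{x,\beta}=\big\||\cdot-x|^{-\beta}g\big\| .$$

Let $\beta=n/2-1+\alpha$ with $0<\alpha<1$. Morrey's lemma and Hölder's inequality give, for $v\in H_0^1(\Omega)$,

$$\|v\|_{C^\alpha(\bar\Omega)}\le C\sup_x\|\nabla v\|_{x,\beta},\qquad \|f\|_{x,\beta}\le C\|f\|_{L^s}\ \text{ if }\alpha<1-n/s.\tag{7}$$

We prove weighted estimates in two cases.

*Case I.* $0\le\beta\le\beta_0$, where $\beta_0>0$ is small enough. Condition (1) is not assumed.

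*Case II.* $\beta\in[0,\mu)$ is arbitrary, and (1) holds with $N\ge N_0$, where $N_0$ is large enough.

The numbers $\beta_0$ and $N_0$, and the generic positive constants $C$, $c$ and $\sigma$, depend only on $n$, the constants in (A1) and (A2), and the parameters named in each statement, including $\beta$ in Case II. They never depend on $k$, the mesh sizes, the point $x$ or the iteration index.

**3. The Multiplicative Algorithm.** Our first result is the following.

**Theorem 1.** *Assume (A1), (A2) and (3), and let $\theta_0<\theta<1$. In Cases I and II, any product $E^{(m)}$ of $m$ factors, each equal to $E$ or $E^*$, satisfies*

$$\|E^{(m)}e\|_{x,\beta}\le C\theta^m\|e\|_{x,\beta},\qquad e\in\mathcal V,\ x\in\mathbb R^n .$$

*Moreover, $\|\nabla u_h\|_{x,\beta}\le C\|f\|_{x,\beta}$.*

Together with (7), this gives pointwise optimality.

**Corollary 1.** *Under the same assumptions, let $f\in L^s$, $s>n$, and $u^0=0$. After $m$ sweeps, in either direction,*

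$$\|u_h-u^m\|_{C^\alpha(\bar\Omega)}\le C\theta^m\|f\|_{L^s}.$$

*For $n=2$, this holds for some fixed $\alpha>0$ without further conditions. For any $n$, it holds for each $0<\alpha<\min(\alpha_0,1-n/s)$, provided that (1) holds with $N\ge N_0$.*

We will write FAC as a block Gauss–Seidel method and show that conjugation by the weight changes its blocks very little. This requires six lemmas, none of which uses (3).

A *detail of scale $h_i$* is a projection of the form $S_j-P_j^i$ or $P_j^{i+1}-P_j^i$, with $i\ge1$. An *$R$-multiplier* is a function $\phi$ with $|\phi|\le1$ and Lipschitz constant at most $1/R$. The difference formula for $|\cdot|_{1/4}$ gives

$$|\phi g|_{1/4}\le C(|g|_{1/4}+R^{-1/4}\|g\|).\tag{8}$$

Let $I_h$ be nodal interpolation, and let $v$ be linear on an element $T$ of size $h$. Subtracting a constant from $\phi$ and using inverse inequalities, we find that

$$\|\phi\nabla v-\nabla I_h(\phi v)\|_T+h^{-1}\|\phi v-I_h(\phi v)\|_T\le CR^{-1}\|v\|_T .\tag{9}$$

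**Lemma 1.** *The basic projections are uniformly bounded in $|\cdot|_{1/4}$ and $|\cdot|_{-1/4}$. If $Y$ is a detail of scale $h_i$, then*

$$\|Yg\|\le Ch_i^{1/4}|g|_{1/4},\qquad |P_j^ig|_{1/4}\le Ch_i^{-1/4}\|g\| .$$

Proof: Write $h=h_i$ and $U=V^{h_i}\cap H_0^1(\Omega_j)$. This space is spanned by the nodal basis functions that it contains, and we call their nodes free. As in [19], define $Jv\in U$ at each free node as the value there of the $L^2$ projection of $v$ onto the linear functions on one adjacent element. Then $J$ is an $L^2$-bounded projection onto $U$.

For $T\in\mathcal T_i$, let $B_T$ be a ball of radius $3h$ centered in $T$. If all vertices of $T$ are free, $J$ reproduces linear functions on $T$. Otherwise, by (4), any $v\in H_0^1(\Omega_j)$ vanishes with its gradient on a fixed fraction of $B_T$. In both situations, Poincaré's inequality gives

$$\sup_T|\nabla Jv|\le Ch^{-n}\int_{B_T}|\nabla v|,\qquad\|\nabla(v-Jv)\|_T\le C\inf_{\xi\in\mathbb C^n}\|\nabla v-\xi\|_{B_T}.\tag{10}$$

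Put $\omega(g)^2=\sum_T\inf_\xi\|g-\xi\|_{B_T}^2$. The difference formula shows that $\omega(g)\le Ch^{1/4}|g|_{1/4}$. By (10) and (5),

$$\|Yg\|\le\|(S_j-P_j^i)g\|\le C\omega(S_jg)\le Ch^{1/4}|g|_{1/4}.$$

Now let $p$ be piecewise constant on $\mathcal T_i$ and zero outside $\Omega_i$. For $|y|\le h$, a shift by $y$ moves at most a fraction $C|y|/h$ of each element out of it. Using (4) at the boundary, we get $\|p(\cdot+y)-p\|^2\le C(|y|/h)\,\omega(p)^2$. Splitting the difference formula at $|y|=h$, we obtain, for any $p'$,

$$|p|_{1/4}\le C(h^{-1/4}\|p-p'\|+|p'|_{1/4}).$$

Take $p=P_j^ig$. The choice $p'=0$ gives the inverse estimate, and $p'=S_jg$ gives the bound in $|\cdot|_{1/4}$. The bound in $|\cdot|_{-1/4}$ follows by duality. ∎

We next split each basic projection into a local part and a smoothing part.

**Lemma 2.** *Let $X$ be the basic projection onto $\nabla U$, and let $\delta>0$. Then $X=X'+X''$, where $X'g=\nabla v$ with $v\in U$ and $\|v\|\le\delta\|g\|$. For every $R$-multiplier $\phi$,*

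$$\|[\phi,X']\|\le C\delta/R,\qquad\|X''\|\le 2,\qquad |X''g|_{1/4}\le C\delta^{-1/4}\|g\| .$$

Proof: If $X=P_j^i$ and $\delta<h_i$, take $X'=0$ and use Lemma 1. Otherwise, let $v\in U$ minimize $\|g-\nabla v\|^2+\delta^{-2}\|v\|^2$. Comparison with zero shows that $\|v\|\le\delta\|g\|$.

The operator $X'$ is the upper left block of the orthogonal projection $\Pi$ of $\mathcal H\oplus L^2$ onto $\{(\nabla v,v/\delta):v\in U\}$. It is therefore a self-adjoint contraction. Use (9), or the product rule if $X=S_j$, to see that $\|(I-\Pi)\phi\Pi\|\le C\delta/R$. The same holds for $\bar\phi$, and the commutator bound follows.

Let $Xg=\nabla w$. Since $v$ also minimizes $\|\nabla(w-v)\|^2+\delta^{-2}\|v\|^2$,

$$\|X''g\|\le\|\nabla w_1\|+\delta^{-1}\|w-w_1\|\quad\text{for all }w_1\in U.$$

Let $w_\delta$ be a mollification of $w$ on the scale $\delta$, and let $\chi=\min(1,\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega_j)/\delta)$. The Fourier transform gives $\|w-w_\delta\|+\delta\|\nabla w_\delta\|\le C\delta^{3/4}|w|_{3/4}$. If $\chi(y)<1$, then by (4), $w$ vanishes on a fixed fraction of $B(y,2\delta)$. The difference formula thus gives $\|w\|_{\{\chi<1\}}\le C\delta^{3/4}|w|_{3/4}$. Hence $w_0=\chi w_\delta\in H_0^1(\Omega_j)$ satisfies

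$$\|\nabla w_0\|+\delta^{-1}\|w-w_0\|\le C\delta^{-1/4}|w|_{3/4}.$$

Take $w_1=w_0$ if $X=S_j$. Otherwise take $w_1=Jw_0$, and note that $w-w_1=J(w-w_0)$. Since $|w|_{3/4}=|Xg|_{-1/4}$, Lemma 1 yields $\|X''g\|\le C\delta^{-1/4}|g|_{-1/4}$. Duality completes the proof. ∎

**Lemma 3.** *Consider a product of at most three basic projections or details, one of which is a detail $Y$ of scale $h$. If an $R$-multiplier $\phi$ is inserted at two different positions, the resulting operators differ in norm by at most $C(h/R)^{1/5}$.*

Proof: We may assume that $h\le R$. Put $\delta=h^{1/5}R^{4/5}$. Let $Y_1$ be a contraction with $\|Y_1g\|\le Ch^{1/4}|g|_{1/4}$. By Lemma 2 and (8), for any basic projection $X$,

$$\|Y_1[\phi,X]\|\le C\big(\delta/R+(h/\delta)^{1/4}\big)\le C(h/R)^{1/5}.$$

By subtraction, the same holds when $X$ is a detail.

Moving $\phi$ across one factor replaces that factor by its commutator with $\phi$. If $Y$ stands to the left of it, take for $Y_1$ the product of $Y$ and the intervening factors; this is allowed by Lemma 1. If $Y$ stands to the right, take adjoints. If the factor is $Y$ itself, use $[\phi,Y]=Y[\phi,Y]+[\phi,Y]Y$. ∎

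From now on, $\rho_r(y)=\max(|y-x|,r)$ for $r\ge0$. The next lemma is a single-level estimate of a familiar kind; cf. [6], [7].

**Lemma 4.** *Let $0<\beta_1<\mu$. For every basic projection $X$, all $r\ge0$ and $|\operatorname{Re}\zeta|\le\beta_1$, we have $\|\rho_r^{-\zeta}X\rho_r^\zeta\|\le C$.*

Proof: Fix $\nu\in(\beta_1,\mu)$. It suffices to prove (6), with exponent $\nu$, for $X=P_j^i$. Indeed, by symmetry, the block of $X$ between the dyadic annuli about $x$ with indices $l$ and $l'$ then has norm at most $C2^{-\nu|l-l'|}$, and Schur's test applies. Let $h$ and $U$ be as in Lemma 1.

We first construct a cutoff. There is a constant $M\ge6$ such that for $R\ge h$ and $w\in U$, some $w'\in U$ vanishes outside $B_{5R}$ and satisfies

$$\nabla w'=\nabla w\text{ on }B_R,\qquad\|\nabla w'\|_{\mathbb R^n\setminus B_R}\le C\|\nabla w\|_{B_{MR}\setminus B_R}.\tag{11}$$

Take $w'=I_h(\psi(w-w_*))$, where the $R$-multiplier $\psi$ is one on $B_{3R}$ and zero outside $B_{4R}$. If $B_{6R}\subset\Omega_j$, let $w_*$ be the mean of $w$ over $B_{MR}\setminus B_R$. Otherwise let $w_*=0$; by (4), $w$ then vanishes on a fixed fraction of this annulus when $M$ is large. In both cases, (9) and Poincaré's inequality on the annulus give (11).

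Let $\nabla v=P_j^ig$ with $g=0$ on $B_{R_0}$, and put $\Phi(t)=\|\nabla v\|_{B_t}$. Suppose that $h\le R\le R_0/5$. Let $v'$ be the cutoff of $v$ for the radius $5R$, so that $\|\nabla v'\|\le C\Phi(5MR)$. For $w\in U$, with cutoff $w'$ for the radius $R$, we have $(\nabla v',\nabla w')=(g,\nabla w')=0$. Thus

$$|(\nabla v',\nabla w)|=|(\nabla v',\nabla(w-w'))|\le C\|\nabla v'\|\,\|\nabla w\|_{\mathbb R^n\setminus B_R}.$$

By the Hahn–Banach theorem, $\nabla v'=P_j^ig'$ for some $g'$ which vanishes on $B_R$ and has $\|g'\|\le C\Phi(5MR)$.

Write $\nabla v'=S_jg'-Yg'$, where $Y=S_j-P_j^i$. If $\phi$ is an $R/2$-multiplier which is one on $B_{R/2}$ and zero outside $B_R$, then $\phi Yg'=[\phi,Y]g'$. By (6) and Lemma 3,

$$\Phi(\tau R)\le C\big(\tau^\mu+(h/R)^{1/5}\big)\Phi(5MR),\qquad\tau\le1/2 .$$

Choose $\tau$, and then $M'$, so that the factor on the right is at most $(\tau/5M)^\nu$ for $R\ge M'h$. Iteration and the monotonicity of $\Phi$ give $\Phi(t)\le C(t/R_0)^\nu\|g\|$ for all $t\ge h$. For $t<h$, we use $\Phi(t)\le C(t/h)^{n/2}\Phi(2h)$, which holds because $\nabla v$ is piecewise constant. ∎

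Fix $\beta_1\in(\beta,\mu)$. In Case I, take $\beta_1=3\mu/4$ and $\beta_0\le\mu/4$. We use the following form of the three lines theorem. Let $\Psi(\zeta)$ be an analytic family of operators, bounded by $C$ for $|\operatorname{Re}\zeta|\le\beta_1$, with $\|\Psi(\mathrm it)\|\le C(1+|t|)\epsilon$. Applying the theorem to $e^{\zeta^2}\Psi(\zeta)$ in each half of the strip gives

$$\|\Psi(\zeta)\|\le C\epsilon^{1-|\operatorname{Re}\zeta|/\beta_1},\qquad|\zeta|\le\beta_1.\tag{12}$$

For the families below, analyticity is checked on fields with compact support not containing $x$, and boundedness follows from Lemma 4.

Define $Ag=(Q_1g,\dots,Q_kg)$, so that $A^*z=\sum_iQ_iz_i$. Norms on $\mathcal H^k$ are $\ell^2$ sums over the components.

**Lemma 5.** *The operators $A$ and $A^*$ are uniformly bounded in $\|\cdot\|_{x,\beta}$. The same holds with the $\tilde Q_i$ in place of the $Q_i$.*

Proof: Let $T_i=\rho_0^{-\beta}Q_i\rho_0^\beta$. The squared norm of $g\mapsto(T_ig)_i$ is the norm of the block matrix $(T_iT_l^*)$, whose diagonal is bounded by Lemma 4. For $l<i$, we have $T_iT_l^*=\Psi(\beta)$, where

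$$\Psi(\zeta)=\rho_0^{-\zeta}Q_i\rho_0^{2\zeta}Q_l\rho_0^{-\zeta}.$$

Put $R=(h_{i-1}h_l)^{1/2}$. The functions $\rho_0^{2\mathrm it}$ and $\rho_R^{2\mathrm it}$ differ only on $B_R$, and the range of $Q_l$ is piecewise constant on $\mathcal T_l$. By Lemma 1 and (8),

$$\|\Psi(\mathrm it)\|\le C(R/h_l)^{n/2}+C(1+|t|)(h_{i-1}/R)^{1/4}\le C(1+|t|)q^{(i-l)/8}.$$

Now (12) and Schur's test bound $A$. The argument also works for $-\beta$, which bounds $A^*$ by duality. It applies unchanged to the $\tilde Q_i$. ∎

A *coupling* is a product of at most three basic projections or details, containing two adjacent factors, in either order, of the form

$$Y=P_j^i-P_j^{i-1},\quad j\in\{i,i+1\},\qquad\text{and}\qquad P=P_{j'}^l,\quad 1\le l<i.$$

Its *gap* is $d=i-l$. In Case II, we allow $j=i+1$ only when (2) holds. A *coupling matrix* is a block matrix whose entry in position $(i,l)$ is a linear combination of couplings with gap at least $|i-l|$. The number of terms and the coefficients are required to be uniformly bounded.

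**Lemma 6.** *For each $x$ there is an $r\ge0$ such that, with $\rho=\rho_r$, every coupling matrix $K$ satisfies*

$$\|K\|\le C,\qquad\|\rho^{-\beta}K\rho^\beta-K\|\le C\eta,\qquad\|Kz\|_{x,\beta}\le C_1\|\rho^{-\beta}z\| .\tag{13}$$

*In Case I, $\eta=\beta$ and $C_1=C$. In Case II, $\eta=N^{-\sigma}$ and $C_1=CN^{n/2}$. Here $C$ is independent of $N\ge1$ and, in Case I, of $\beta$.*

Proof: By Schur's test, it is enough to prove these bounds for a single coupling $W$, with an extra factor $q^{\sigma d}$. Lemma 1 gives

$$\|W\|\le C(h_{i-1}/h_l)^{1/4}\le Cq^{d/4}.$$

Put $\Psi(\zeta)=\rho^{-\zeta}W\rho^\zeta-W$.

In Case I, take $r=0$. By (12), $\|\Psi(\zeta)\|\le Cq^{\sigma d}$ for $|\zeta|\le\mu/2$. Since $\Psi(0)=0$, Schwarz's lemma gives the second bound. Whenever $r=0$, the third bound follows from the first two.

In Case II, put $R_j=Nh_{j-1}/6$. Call $j\ge2$ *critical* if $B_{3R_j}$ meets both $\Omega_j$ and $\Omega\setminus\Omega_j$. By (1), this ball then misses $\Omega_{j+1}$. The balls decrease with $j$, so there is at most one critical index $j_0$. Let $r=R_{j_0}$ if there is one, and $r=0$ otherwise.

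Write $h=h_{i-1}$ and $R=R_j$, so that $h/R\le C/N$. We claim that

$$\|[\rho^{\mathrm it},W]\|\le C(1+|t|)(h/R)^{1/5}.\tag{14}$$

We may assume that $h\le R$. Lemma 3 gives this bound with $\max(\rho,R)$ in place of $\rho$, which settles the claim if $j$ is critical.

Suppose that $j$ is not critical. The two weights differ only on $B_R$. It therefore suffices to bound $\psi W$ and $W\psi$, where the real $R$-multiplier $\psi$ is one on $B_R$ and zero outside $B_{2R}$. By Lemma 3, we can move $\psi$ to the position between $Y$ and $P$. Taking adjoints if necessary, we need only bound $Y\psi P$. This operator is zero if $B_{3R}$ misses $\Omega_j$.

In the remaining situation, $B_{3R}\cap\Omega\subset\Omega_j$. Split $P=P'+P''$ by Lemma 2, with $\delta=h^{1/5}R^{4/5}$. By Lemma 1 and (8), $\|Y\psi P''\|\le C(h/\delta)^{1/4}$. Next let $P'g=\nabla v$. Since $l\le i-1$, the function $v$ is piecewise linear on $\mathcal T_{i-1}$. The nodal interpolant $w$ of $\psi v$ on that mesh vanishes on $\partial\Omega$ and outside $B_{3R}$. It thus belongs to $V^{h_{i-1}}\cap H_0^1(\Omega_j)$, and $Y\nabla w=0$. By (9),

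$$\|Y\psi\nabla v\|\le\|\psi\nabla v-\nabla w\|\le CR^{-1}\|v\|\le C(\delta/R)\|g\| .$$

This proves (14). Taking the geometric mean with the bound on $W$, we get $\|\Psi(\mathrm it)\|\le C(1+|t|)N^{-1/10}q^{d/8}$. The second bound now follows from (12).

It remains to prove the third bound when there is a critical index. If $j>j_0$, the range of $Y$ vanishes on $B_r$, so $\rho_0$ and $\rho$ agree on its support. If $j\le j_0$, then $r\le Nh_l$. The fields $p$ in the range of $P$ are piecewise constant on $\mathcal T_l$, and since $\beta_1<n/2$,

$$\|\rho_0^{-\beta_1}p\|\le C\|\rho_{h_l}^{-\beta_1}p\|\le CN^{n/2}\|\rho^{-\beta_1}p\| .$$

In either case, one factor of $W$ allows us to change from the weight $\rho$ to $\rho_0$. Lemma 4 then gives $\|\rho_0^{-\beta_1}W\rho^{\beta_1}\|\le CN^{n/2}$. Apply the three lines theorem to $\rho_0^{-\zeta}W\rho^\zeta$, which has norm $\|W\|$ on the imaginary axis, to recover the factor $q^{\sigma d}$. ∎

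If (1) holds for some $N\ge N_0$, it also holds for $N_0$. We use Lemma 6 with $N=N_0$, so $C_1$ is a fixed constant.

*Proof of Theorem 1.* Let $\mathcal Q=\operatorname{diag}(Q_i)$, and let $\mathcal Z\subset\mathcal H^k$ be its range. Let $L$ be strictly lower triangular with entries $Q_iQ_l$, $l<i$. Both $L$ and $L^*$ are coupling matrices, and $AA^*=\mathcal Q+L+L^*$. Since

$$(I+L)+(I+L)^*=2I-\mathcal Q+AA^*\ge I,$$

we have $\|(I+L)^{-1}\|\le2$.

After the fractional step on level $i-1$, the error is annihilated by $P_i^{i-1}$. We may therefore replace $P_i^i$ by $Q_i$ in $E$. The corrections $\mathbf c=(c_i)$ of a sweep applied to $g$ satisfy $(I+L)\mathbf c=Ag$, and so

$$E=I-A^*(I+L)^{-1}A .$$

For $z\in\mathcal Z$, it follows that $EA^*z=A^*Fz$ and $E^*A^*z=A^*F'z$, where

$$F=-(I+L)^{-1}L^*,\qquad F'=-(I+L^*)^{-1}L .$$

Both operators map into $\mathcal Z$ and vanish on $\mathcal Z^\perp$.

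The map $A^*:\mathcal Z\to\mathcal V$ is onto, because the range of $P_i^{i-1}$ is contained in that of $P_{i-1}^{i-1}$. It is also one to one. Indeed, if $\sum z_i=0$, the last nonzero $z_i$ would lie in the range of $P_i^{i-1}$, to which it is orthogonal. By (3) and Lemma 5,

$$(1-\theta_0)\|e\|\le\|(I-E)e\|\le C\|Ae\|,\qquad e\in\mathcal V.$$

Thus $A:\mathcal V\to\mathcal Z$ and its adjoint have uniformly bounded inverses. Consequently,

$$\big(\|A^*z\|^2+\|(I-\mathcal Q)z\|^2\big)^{1/2}$$

is a uniformly equivalent norm on $\mathcal H^k$. In this norm, $F$ and $F'$ are bounded by $\theta_0$.

Choose $\beta_0$ or $N_0$ so that $\eta$ is small. By (13) and a Neumann series, conjugation by $\rho^{-\beta}$ changes $(I+L)^{-1}$, $F$ and $F'$ by at most $C\eta$. We arrange that $\theta_0+C\eta\le\theta$ in the equivalent norm. Any product $F^{(m)}$ of $m$ factors $F$ or $F'$ then satisfies

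$$\|\rho^{-\beta}F^{(m)}z\|\le C\theta^m\|\rho^{-\beta}z\| .$$

To return to the singular weight, we use the identities

$$F=-L^*-LF,\qquad F'=-L-L^*F',\qquad(I+L)^{-1}=I-L(I+L)^{-1}.$$

The third bound in (13), with $\|\rho^{-\beta}z\|\le\|z\|_{x,\beta}$, gives

$$\|F^{(m)}z\|_{x,\beta}\le C\theta^m\|z\|_{x,\beta},\qquad\|(I+L)^{-1}z\|_{x,\beta}\le C\|z\|_{x,\beta}.\tag{15}$$

Finally, let $e=A^*z$, $z\in\mathcal Z$, be the orthogonal projection of a field $g$ onto $\mathcal V$. Then $(I-F)z=(I+L)^{-1}Ag$, so

$$z=\sum_{\nu\ge0}F^\nu(I+L)^{-1}Ag.\tag{16}$$

By (15) and Lemma 5, $\|z\|_{x,\beta}\le C\|g\|_{x,\beta}$. Since $E^{(m)}e=A^*F^{(m)}z$, the choice $g=e$ proves the first assertion. The choice $g=f$ proves the second. ∎

**4. Convergence of the Gradients.** The weights used so far are too weak to control the gradient at a point. For the coarse to fine sweep, we can make up the difference by showing that the corrections decrease from level to level. We now require

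$$\operatorname{dist}(\Omega_{j+1},\partial\Omega_j)\ge Nh_{j-1},\qquad2\le j<k,\tag{17}$$

which implies (1).

**Theorem 2.** *Assume (A1), (A2), (2) and (3). Let $\theta_0<\theta<1$ and $1-\alpha_0<\gamma<1$. There is an $N_1$, independent of $k$ and the mesh sizes, with the following property. If (17) holds with $N\ge N_1$ and $u\in C^{1,\gamma}(\bar\Omega)$, then the coarse to fine iterates started from $u^0=0$ satisfy*

$$\|\nabla(u_h-u^m)\|_{L^\infty(\Omega)}\le C\theta^m\|u\|_{C^{1,\gamma}(\bar\Omega)},\qquad m\ge1 .$$

The regions need not be convex. If they are, any $\gamma\in(0,1)$ is allowed.

Choose $\alpha<\alpha_0$ and $\gamma_1$ with $1-\alpha<\gamma_1<\gamma$, and put $\beta=n/2-1+\alpha$. Fix $\theta_1\in(\theta_0,\theta)$ and the corresponding $N_0$ of Theorem 1. The constants in (15), with rate $\theta_1$, then remain fixed as $N$ increases.

Consider a sweep applied to $g\in\nabla H_0^1(\Omega)$. Put $e_0=g$ and

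$$c_j=P_j^je_{j-1},\qquad e_j=e_{j-1}-c_j,\qquad t_j=S_je_j,\qquad a_j=\|t_j\|_{x,\beta}.$$

Then $t_1=e_1$ and $P_j^jt_j=0$. Moreover,

$$c_{j+1}=P_{j+1}^{j+1}t_j,\qquad t_{j+1}=(S_{j+1}-P_{j+1}^{j+1})t_j.\tag{18}$$

**Lemma 7.** *For $2\le j<k$ and $N\ge16$,*

$$\|c_{j+1}\|_{x,\beta}+a_{j+1}\le Cb_j+CN^{-\sigma}\sum_{l\le j}\frac{h_j}{h_l}\,a_l .$$

*Here $b_j=h_j^\gamma\|u\|_{C^{1,\gamma}}$ if $g=\nabla u$, and $b_j=0$ if $g$ is in the range of some $Q_i$, $i\le j$.*

Proof: Let $\psi$ be an $(Nh_{j-1}/2)$-multiplier which is one on $\Omega_{j+1}$ and zero at distance $Nh_{j-1}/2$ or more from it. By (18) and Lemma 4, the left side is at most $C\|\psi t_j\|_{x,\beta}$.

Let $Y=S_j-P_j^j$. Let $\bar J\nabla v=\nabla Jv$, where $J$ is the operator of Lemma 1 for $V^{h_j}$. Since $Yt_j=t_j$ and $Y\bar Jt_j=0$,

$$\psi t_j=Y\psi(I-\bar J)t_j+[\psi,Y](I-\bar J)t_j.\tag{19}$$

The Hardy–Littlewood maximal operator $\mathcal M$ is bounded in $\|\cdot\|_{x,\beta}$, because $\beta<n/2$; see [21, Chapter V]. By (10), $|\bar Jt_j|\le C\mathcal Mt_j$. By Lemmas 3 and 4 and (12), the weighted norm of $[\psi,Y]$ is at most $CN^{-\sigma}$. The last term of (19) is thus bounded by $CN^{-\sigma}a_j$.

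For the first term, induction in (18) gives

$$e_j=t_j+\sum_{l<j}w_l,\qquad w_l=(I-S_{l+1})t_l .$$

Here $w_l$ is the gradient of a function harmonic in $\Omega_{l+1}$, and $\|w_l\|_{x,\beta}\le Ca_l$. The field $g-e_j$ is the gradient of a function which is piecewise linear on $\mathcal T_j$. Therefore, on the support of $\psi$,

$$(I-\bar J)t_j=(I-\bar J)\Big(g-\sum_{l<j}w_l\Big).$$

On each element $T$ meeting that support, $(I-\bar J)$ applied to a gradient is bounded by a constant times the oscillation of that gradient over $B_T$. The contribution of $g$ is hence at most $Cb_j$. By (17), the support of $\psi$ lies at distance at least $Nh_l/2$ from $\partial\Omega_{l+1}$ for every $l<j$. Interior estimates for harmonic functions give

$$|\psi(I-\bar J)w_l|\le C\frac{h_j}{Nh_l}\,\mathcal Mw_l .$$

We take weighted norms, sum over $l$ and apply Lemma 4 to $Y$. ∎

*Proof of Theorem 2.* Normalize $\|u\|_{C^{1,\gamma}}=1$. We use Lemma 7 twice, together with (2) and the bound $\sum_{l\le j}(h_j/h_l)^{1-\gamma}\le C$.

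First let $g=\nabla u$. Lemma 4 and nodal interpolation give $a_1\le Ch_1^\gamma$, and (18) gives $a_2+\|c_2\|_{x,\beta}\le Ch_2^\gamma$. For $N$ large, induction in Lemma 7 shows that $a_j\le Ch_j^\gamma$ for all $j$, and that the first corrections satisfy

$$\|c_j\|_{x,\beta}\le Ch_j^\gamma,\qquad j\ge2.\tag{20}$$

Next let $z\in\mathcal Z$ have only one nonzero component $g=z_i$, $i\ge2$. Then $Fz=z-\mathbf c$, where $\mathbf c$ now consists of the corrections for this $g$. By (15) and Lemmas 4 and 5, $a_l\le C\|g\|_{x,\beta}$ for all $l$. Induction in Lemma 7, starting at $j=i$, improves this to $a_l\le C(h_l/h_i)^\gamma\|g\|_{x,\beta}$. Inserting this bound in the lemma, we obtain

$$\|(Fz)_j\|_{x,\beta}\le CN^{-\sigma}(h_j/h_i)^\gamma\|z_i\|_{x,\beta},\qquad j>i.\tag{21}$$

The first block column of $F$ is zero, since that of $L^*$ is.

On $\mathcal Z$, let $H=\operatorname{diag}(h_j)$ and $\|z\|_*=\|H^{-\gamma_1}z\|_{x,\beta}$. Write $F=F_++F_-$, where $F_-$ is the strictly lower triangular part. By (21) and Schur's test, $F_-$ is bounded by $CN^{-\sigma}$ in both $\|\cdot\|_{x,\beta}$ and $\|\cdot\|_*$.

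We recall that $\|T^m\|\le M\theta_1^m$, for all $m\ge0$, implies $\|(T+T')^m\|\le M(\theta_1+M\|T'\|)^m$. By (15), the norm of $F_+^m$ with respect to $\|\cdot\|_{x,\beta}$ is therefore at most $C(\theta_1+CN^{-\sigma})^m$.

Since $F_+^m$ is upper triangular, the analytic family $H^{-\zeta}F_+^mH^\zeta$ is bounded for $\operatorname{Re}\zeta\ge0$. On the imaginary axis, it has the same norm as $F_+^m$. By the Phragmén–Lindelöf principle, the bound on $F_+^m$ also holds with respect to $\|\cdot\|_*$. Adding $F_-$ again, and taking $N_1$ large enough, we get

$$\|F^mz\|_*\le C\theta^m\|z\|_* .$$

By (16), the error after $m\ge1$ sweeps is $\sum_jz_j$, where $z=\sum_{\nu\ge m}F^\nu\mathbf c$ and $\mathbf c$ consists of the first corrections for $\nabla u$. The component $c_1$ does not contribute. By (20), the other components have bounded norm $\|\cdot\|_*$, because $\gamma_1<\gamma$. Hence $\|z_j\|_{x,\beta}\le C\theta^mh_j^{\gamma_1}$ for all $j$ and $x$. Each $z_j$ is piecewise constant on $\mathcal T_j$, so for almost every $x$,

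$$\sum_j|z_j(x)|\le C\sum_jh_j^{\alpha-1}\|z_j\|_{x,\beta}\le C\theta^m\sum_jh_j^{\gamma_1+\alpha-1}\le C\theta^m .\qquad∎$$

**5. The Additive Algorithms.** These methods solve $Pe=Pf$ for $e=\nabla u_h$ by a polynomial iteration, where $P$ is $P^{(2)}$ or $P^{(3)}$. We estimate all analytic functions of $P$ at once.

**Theorem 3.** *Assume (A1) and (A2). Let $P=P^{(2)}$ or $P^{(3)}$, and let its spectrum on $\mathcal V$ lie in $[\lambda_1,\lambda_2]$, where $0<\lambda_1<\lambda_2$. For $P^{(3)}$ in Case II, also assume (2). Given $\epsilon>0$, let $\Sigma_\epsilon$ be the closed $\epsilon$-neighborhood of this interval in $\mathbb C$. In Cases I and II, every function $p$ analytic near $\Sigma_\epsilon$ satisfies*

$$\|p(P)e\|_{x,\beta}\le C\max_{\Sigma_\epsilon}|p|\;\|e\|_{x,\beta},\qquad e\in\mathcal V,\ x\in\mathbb R^n .$$

*The constants $\beta_0$, $N_0$ and $C$ do not depend on $p$.*

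Proof: We treat $P^{(3)}$. For $P^{(2)}$, replace every $\tilde Q_i$ by zero; couplings with $j=i+1$ then do not occur.

Let $\mathbf Ag=((Q_ig,\tilde Q_ig))_i\in\mathcal H^{2k}$, so that $P=\mathbf A^*\mathbf A$. Let $\mathbf Q$ be the diagonal matrix of the $Q_i$ and $\tilde Q_i$, and put

$$G=\mathbf A\mathbf A^*+I-\mathbf Q .$$

This operator is self-adjoint, with spectrum in $[\lambda_1,\lambda_2]\cup\{0,1\}$. Since $G\mathbf A=\mathbf AP$,

$$(\lambda-P)^{-1}=\lambda^{-1}\big(I+\mathbf A^*(\lambda-G)^{-1}\mathbf A\big).\tag{22}$$

Choose $\epsilon'\in[\epsilon/2,\epsilon]$ so that $\Gamma=\partial\Sigma_{\epsilon'}$ stays at distance at least $\epsilon/20$ from $0$, $1$ and $2$. By Cauchy's formula, (22) and Lemma 5, it suffices to bound $(\lambda-G)^{-1}$ in $\|\cdot\|_{x,\beta}$ for $\lambda\in\Gamma$.

Group the components by level. The off-diagonal blocks of $G$ consist of couplings. The diagonal blocks contain, besides the identity, the operator

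$$Q_i\tilde Q_i=\tilde Q_i-P_i^{i-1}\tilde Q_i$$

and its adjoint. The last term is a coupling, or zero. Thus $G=I+\Delta+K$, where $K$ is a coupling matrix and

$$\Delta=\operatorname{diag}_i\begin{pmatrix}0&\tilde Q_i\\\tilde Q_i&0\end{pmatrix}.$$

We have $\Delta^3=\Delta$. With $\kappa=\lambda-1$, it follows that

$$(\kappa-\Delta)^{-1}=\frac I\kappa+\frac\Delta{\kappa^2-1}+\frac{\Delta^2}{\kappa(\kappa^2-1)} .$$

By Lemma 4, this operator is bounded in $\|\cdot\|_{x,\beta}$, uniformly on $\Gamma$. The formula also shows that $K_\lambda=(\kappa-\Delta)^{-1}K$ is a coupling matrix, whose terms have at most three factors.

Now $\lambda-G=(\kappa-\Delta)(I-K_\lambda)$. By the spectral theorem, $\|(I-K_\lambda)^{-1}\|\le C$ on $\Gamma$. For $\eta$ small, (13) and a Neumann series give the same bound after conjugation by $\rho^{-\beta}$. Finally, the identity

$$(I-K_\lambda)^{-1}=I+K_\lambda(I-K_\lambda)^{-1}$$

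and the third bound in (13) give the bound in $\|\cdot\|_{x,\beta}$. ∎

**Corollary 2.** *Assume (A1), (A2) and the spectral bounds of Theorem 3, and let*

$$\frac{\sqrt{\lambda_2}-\sqrt{\lambda_1}}{\sqrt{\lambda_2}+\sqrt{\lambda_1}}<\theta<1 .$$

*For $f\in L^s$, $s>n$, the Chebyshev iterates for $[\lambda_1,\lambda_2]$, started from zero, satisfy*

$$\|u_h-u^m\|_{C^\alpha(\bar\Omega)}\le C\theta^m\|f\|_{L^s}.$$

*For $n=2$, this holds for some fixed $\alpha>0$ without further conditions. For any $n$, it holds for each $0<\alpha<\min(\alpha_0,1-n/s)$, provided that (1) holds with $N\ge N_0$ and, for $P^{(3)}$, that (2) holds.*

Proof: Take $\epsilon<\lambda_1$ so small that the Chebyshev error polynomials $p_m$ are bounded by $2\theta^m$ on $\Sigma_\epsilon$. Apply Theorem 3 with $p(\lambda)=p_m(\lambda)/\lambda$ and $e=Pf$. Then use Lemma 5 and (7). ∎

We note two limits of the theory. We have not determined whether condition (1) can be dropped from the corollaries when $n\ge3$. We also make no claim for the conjugate gradient method, whose polynomials depend on the data and need not be small on all of $\Sigma_\epsilon$.
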